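\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bav}[1]{\Big\langle #1\Big\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rs}[1]{\sideset{}{'}\sum_{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Random projections and cavity fields beyond independent disorder}
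\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arbitrary measure on $\RR^N$ is rotated at random and then reweighted by a product function of all its coordinates. If the one-site weight is continuous and bounded away from zero, and the coordinates are tight, then in the pure states of every subsequential limit they are independent tilted Gaussians. Under a fourth-moment condition, thin-shell and overlap concentration hold exactly when all limits are product measures. The same description of pure states holds for the local fields of any Ising spin glass whose Hamiltonian is rotation invariant in law and obeys mean-field bounds on three derivatives. The disorder need not be Gaussian or independent. For these models the Ghirlanda--Guerra identities, tested against the local fields, imply that the cavity fields are independent Gaussian processes over the cavity Gibbs measure. If the free energy fluctuates by $O(\sqrt N)$, this conclusion holds at every temperature after a perturbation of size $o(N)$.
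\end{abstract}

\section{Introduction}

Low-dimensional projections of a high-dimensional distribution tend to be Gaussian. This fact is used in projection pursuit and geometric functional analysis \cite{DF,DZ,Mec}, in information theory \cite{Ree}, and in spin glasses, where it is the central limit theorem for cavity fields \cite{Tal,Chen,Cha}. Wee and Tatikonda \cite{WT} isolated the common statement. Suppose that $\norm{x}^2/N\simeq\rho$ and $x^1\cdot x^2/N\simeq q$ for independent copies of a random vector $x\in\RR^N$. If $\theta_1,\dots,\theta_k$ are random directions independent of $x$, then, in distribution,
\begin{equation}\label{eq:WT}
\cL(\theta_1\cdot x,\dots,\theta_k\cdot x\mid\theta_1,\dots,\theta_k)\simeq\bigotimes_{i\le k}\cN(\sqrt q\,z_i,\rho-q),
\end{equation}
where the $z_i$ are independent standard Gaussians. In \cite{WT2} they built a general cavity method on \eqref{eq:WT}. It applies when overlaps concentrate and the field acting on each spin is a projection along a fresh Gaussian vector.

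Both conditions are restrictive. There is no fresh vector when the couplings are dependent, and the overlap does not concentrate in a glassy phase. Physicists nevertheless assume Gaussian cavity fields in both situations \cite{MPV,OW}.

We study two settings in which independence is absent and only invariance under rotations remains. In the first, $\Theta=(\theta_1,\dots,\theta_N)$ is a random orthonormal basis, and an arbitrary measure is reweighted by $\prod_{i\le N}w(\theta_i\cdot x)$. In the second, $x\in\{\pm1\}^N$ is drawn from the Gibbs measure of a smooth random Hamiltonian whose law is rotation invariant. The second setting includes mixed $p$-spin models, orthogonally invariant models, smooth perceptrons, and random rotations of general smooth functions. Subject to the regularity assumptions below, the conclusions are these.
\begin{quote}\itshape
Inside a pure state, rotational invariance alone makes the cavity fields Gaussian. They are also Gaussian with respect to the disorder under thin-shell and overlap concentration, and, for Ising spins, under the Ghirlanda--Guerra identities.
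\end{quote}

\paragraph{Organization.} Section \ref{sec:main} contains the statements, Section \ref{sec:outline} the ideas of the proofs, and Section \ref{sec:background} the related work. Theorems \ref{thm:proj}, \ref{thm:ising} and \ref{thm:GG} are proved in Sections \ref{sec:proj}, \ref{sec:ising} and \ref{sec:GG}. Examples follow in Section \ref{sec:examples} and the converse in Section \ref{sec:converse}. Auxiliary proofs are in Appendix \ref{sec:app}.

\subsection{Main results}\label{sec:main}

A measure on $\RR^N$ is viewed as a measure on $\RR^\NN$ by appending zeros. A \emph{limit point} of random probability measures $\Gamma_N$ is a subsequential limit in distribution, for the weak topology. The laws of our $\Gamma_N$ are invariant under permutations of the sites, so limit points exist as soon as the averaged law of the first coordinate is tight. We write $y$ for a sample from a limit point $\Gamma$, and $y^1,y^2,\dots$ for replicas, that is, samples which are independent given $\Gamma$.

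\begin{definition}
Let $\cT=\bigcap_n\sigma(\Gamma,y_n,y_{n+1},\dots)$. The \emph{pure state} of $y$ is the conditional law $\cL(y\mid\cT)$.
\end{definition}

By Lemma \ref{lem:tail}, this is the decomposition obtained by pinning more and more sites. For a weight $w:\RR\to(0,\infty)$, $a\in\RR$ and $s\ge0$, the \emph{tilted Gaussian} is the probability measure
\[
\nu_{a,s}(dy)\propto w(y)\,\cN(a,s)(dy),\qquad \nu_{a,0}=\delta_a .
\]
Whenever it appears in a conclusion, the finiteness of its normalizing constant is part of that conclusion.

\paragraph{Projections.} Let $w$ be continuous with $\inf w>0$. Let $\mu_N$ be any Borel measure on $\RR^N$, and let $\Theta$ be Haar distributed on $O(N)$. Define $\Gamma_N$, with averages $\av{\cdot}$, by
\begin{equation}\label{eq:model}
\av{f}=\frac1Z\int f(\Theta^\top x)\prod_{i\le N}w(\theta_i\cdot x)\,\mu_N(dx),
\end{equation}
where we assume $0<Z<\infty$ almost surely. Thus $\Gamma_N$ is the law of the projections $y=\Theta^\top x$. We use thin-shell and overlap concentration in the form
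\begin{equation}\label{eq:TSOC}
\E\Var\big(\norm{y}^2/N\big)\to0,\qquad \E\Var\big(y^1\cdot y^2/N\big)\to0,
\end{equation}
with variances taken under $\av{\cdot}$.

\begin{theorem}\label{thm:proj}
Suppose that the laws of $y_1$ under $\E\av{\cdot}$ are tight, and let $\Gamma$ be a limit point of \eqref{eq:model}.
\begin{enumerate}
\item There are $\cT$-measurable random variables $s\ge0$ and $a_1,a_2,\dots$ such that
\begin{equation}\label{eq:state}
\cL(y\mid\cT)=\bigotimes_{i\ge1}\nu_{a_i,s}.
\end{equation}
\item If $\Gamma$ is almost surely a product measure, then
\begin{equation}\label{eq:RS}
\Gamma\overset{d}{=}\bigotimes_{i\ge1}\nu_{\sqrt r z_i,\,s}
\end{equation}
for a random pair $(r,s)\in[0,\infty)^2$ independent of the independent standard Gaussians $z_i$.
\item If $y_1^4$ is uniformly integrable under $\E\av{\cdot}$ and \eqref{eq:TSOC} holds, then $\Gamma$ is almost surely a product measure.
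\end{enumerate}
\end{theorem}

There is a converse, and the parameters obey two equations which do not involve $\mu_N$.

\begin{proposition}\label{prop:converse}
Let $y_1^4$ be uniformly integrable. If every limit point of \eqref{eq:model} is almost surely a product measure, then \eqref{eq:TSOC} holds. If $\norm{y}^2/N\to\rho$ and $y^1\cdot y^2/N\to q$ in $L_2$ for constants $\rho,q$, then the pair $(r,s)$ in \eqref{eq:RS} almost surely satisfies
\begin{equation}\label{eq:moments}
\rho=\E_z\int t^2\,\nu_{\sqrt rz,s}(dt),\qquad q=\E_z\Big(\int t\,\nu_{\sqrt rz,s}(dt)\Big)^2 .
\end{equation}
\end{proposition}

For $w\equiv1$ these equations give $r=q$ and $s=\rho-q$. This is \eqref{eq:WT} for orthonormal directions.

\paragraph{Spin glasses.} The inverse temperature is absorbed into the Hamiltonian.

\begin{definition}\label{def:H}
Random $C^3$ functions $H=H_N$ on the ball $\{\norm{x}\le\sqrt N\}$ form an \emph{isotropic mean-field Hamiltonian} if:
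\begin{enumerate}
\item $H\circ U$ has the same law as $H$ for every $U\in O(N)$;
\item for some constant $L>0$, with probability tending to one, $\sup_x\norm{\nabla H}\le L\sqrt N$ and $\sup_x\norm{\nabla^2H}_{\rm op}\le L$;
\item for each fixed $d$, $\varepsilon_{N,d}:=\sup_x\big(\sum_{i,j,l\le d}(\partial_i\partial_j\partial_lH)^2\big)^{1/2}\to0$ in probability.
\end{enumerate}
\end{definition}

The constant $L$ is arbitrary, so no temperature is excluded. Fix $h\in\RR$ and draw $x\in\{\pm1\}^N$ with probability proportional to $\exp(H(x)+h\sum_ix_i)$. The \emph{local field} at site $i$ is
\[
b_i(x)=\tfrac12\big(H(x)|_{x_i=1}-H(x)|_{x_i=-1}\big).
\]
In this setting $\Gamma_N$ is the law of $(b_i(x))_{i\le N}$ given $H$, and
\[
w(t)=\cosh(h+t),\qquad \tau(t)=\tanh(h+t).
\]
By Lemma \ref{lem:cavity}, limit points $\Gamma$ exist, and in the limit the spins are independent given $(\Gamma,y)$, with means $\tau(y_i)$. So $\Gamma$ also describes the spins.

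\begin{theorem}\label{thm:ising}
Let $\Gamma$ be a limit point for an isotropic mean-field Hamiltonian.
\begin{enumerate}
\item The representation \eqref{eq:state} holds. Explicitly, given $\cT$ the pairs $(x_i,y_i)$ are independent, $x_i$ has mean $m_i=\tanh(h+a_i)$, and $y_i$ has law $\cN(a_i+sx_i,s)$ given $x_i$. In particular, the pure states satisfy the Thouless--Anderson--Palmer (TAP) equations
\[
m_i=\tanh\big(h+\E[y_i\mid\cT]-s\,m_i\big).
\]
\item If $\E\Var(x^1\cdot x^2/N)\to0$, then the $a_i$ are functions of $\Gamma$, and $(a_i)_i\overset d=(\sqrt r z_i)_i$ with $r\ge0$ independent of $(z_i)$. If the overlap converges in $L_2$ to a constant $q$, then $q=\E_z\tanh^2(h+\sqrt rz)$ almost surely.
\end{enumerate}
\end{theorem}

When there are many pure states, part 1 says nothing about how the $a_i$ vary between them. Our main theorem addresses this. Define the overlap and the mixed overlap by
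\[
R_{\ell m}=\lim_{d\to\infty}\frac1d\sum_{j\le d}\tau(y_j^\ell)\tau(y_j^m)\quad(\ell\ne m),\qquad R_{\ell\ell}=1,\qquad B_{\ell m}=\lim_{d\to\infty}\frac1d\sum_{j\le d}y_j^\ell\,\tau(y_j^m).
\]
These limits exist by exchangeability of the sites. They correspond to $x^\ell\cdot x^m/N$ and $b(x^\ell)\cdot x^m/N$. Let $\zeta$ be the law of $R_{12}$. We say that $\Gamma$ satisfies the \emph{Ghirlanda--Guerra identities} if, under $\E\av{\cdot}$,
\begin{equation}\label{eq:GG}
\cL(R_{1,n+1}\mid y^1,\dots,y^n)=\frac1n\Big(\zeta+\sum_{\ell=2}^n\delta_{R_{1\ell}}\Big)\qquad\text{for all }n\ge1 .
\end{equation}
The conditioning is on the replicas themselves, and not only on their overlaps.

In both settings, the \emph{cavity measure} is the probability measure
\begin{equation}\label{eq:cavmeasure}
\Gamma^{(k)}(dy)\propto\prod_{i\le k}w(y_i)^{-1}\,\Gamma(dy).
\end{equation}
For a spin glass it describes the system with $k$ spins removed, and under it $y_1,\dots,y_k$ are the \emph{cavity fields}.

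\begin{theorem}\label{thm:GG}
Let $\Gamma$ be a limit point for an isotropic mean-field Hamiltonian, and suppose that it satisfies \eqref{eq:GG}. Fix $k\ge1$ and draw replicas from $\Gamma^{(k)}$. Write $\bar y=(y_j)_{j>k}$, and let $G$ be the law of $\bar y$ under $\Gamma^{(k)}$.
\begin{enumerate}
\item Given $G$ and $(\bar y^\ell)_{\ell\ge1}$, the cavity fields $(y_1^\ell)_{\ell\ge1},\dots,(y_k^\ell)_{\ell\ge1}$ are independent centered Gaussian sequences with a common covariance $K$. For some bounded Borel function $r$,
\[
K_{p\ell}=r(G,\bar y^\ell,R_{p\ell}).
\]
\item Suppose also that $B_{\ell m}=\varphi(R_{\ell m})$ for all $\ell,m$ and a nonrandom bounded Borel function $\varphi$. Then $K_{p\ell}=r(R_{p\ell})$, where $r=C*\varphi$ is given by \eqref{eq:conv} and \eqref{eq:C}. The law of $\Gamma$ is then determined by $h$, $\zeta$ and $r$.
\end{enumerate}
\end{theorem}

In part 2 the overlaps under $\Gamma^{(k)}$ are those of the Ruelle probability cascade with parameter $\zeta$, so the spin distribution has exactly the M\'ezard--Parisi form.

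The hypothesis of part 1 can be enforced in the usual way. Let $g_p(x)=N^{-p/2}\sum\gamma_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}$, with independent standard Gaussian coefficients, independent of $H$. For $t\in[0,3]^\NN$ put
\[
H^t=H+N^{1/3}\sum_{p\ge1}2^{-p}t_p\,g_p,
\]
and let $Z^t$ be the corresponding partition function. The added term is $O(N^{5/6})$ in probability, uniformly in $x$.

\begin{corollary}\label{cor:pert}
Let $H$ be an isotropic mean-field Hamiltonian with $\sup_t\E|\log Z^t-\E\log Z^t|=O(\sqrt N)$. There are nonrandom $t^N\in[1,2]^\NN$ such that part 1 of Theorem \ref{thm:GG} holds for every limit point of the model $H^{t^N}$.
\end{corollary}

\subsection{Outline of proofs}\label{sec:outline}

Removing the factor $w(\theta_1\cdot x)$ from \eqref{eq:model} does not produce a fresh direction, because the other columns of $\Theta$ determine $\theta_1$ up to sign. However, once $k$ factors are removed, the first $k$ columns can be rotated among themselves without affecting the rest. Hence the law of $\Gamma^{(k)}$ is invariant under $O(k)$. A Taylor expansion gives the same invariance for spin glasses.

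Take $k=2$. Given all the other sites, $y_1$ and $y_2$ are independent; this follows from exchangeability alone. It is an almost sure property of $\Gamma^{(2)}$, so it survives a rotation by $\pi/4$. Thus $y_1+y_2$ and $y_1-y_2$ are also conditionally independent, and the Kac--Bernstein theorem forces a Gaussian law. If the centers $a_i$ do not depend on the state, they inherit the $O(k)$ invariance for every $k$. They are then Gaussian up to a random scale.

For Theorem \ref{thm:GG}, we rotate a cavity site $i$ infinitesimally against an ordinary site $j$, and average over $j$. Schematically, the result is
\[
\sum_\ell R_{m\ell}\,y_i^\ell\,F\ \simeq\ \sum_\ell B_{\ell m}\,\frac{\partial F}{\partial y_i^\ell}.
\]
The sum on the left includes a new replica with a negative coefficient, as in a replica computation with zero replicas. Under \eqref{eq:GG} such sums can be composed, and $R$ has an explicit inverse $C$. Applying $C$ leaves $y_i^pF$ on the left, as in Gaussian integration by parts. The remaining difficulty is that the coefficient on the right seems to depend on the number of replicas in $F$. We remove this dependence by showing that, for a fixed replica $\ell$, the mixed overlap $B_{\ell m}$ is a function of $R_{\ell m}$.

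\subsection{Further background}\label{sec:background}

\paragraph{Relation to other results.}
\begin{itemize}
\item The projection theorems of \cite{DF,DZ,Mec,Ree,WT} take the directions independent of the vector, which corresponds to $w\equiv1$. In that case the limiting array is itself rotatable, and the representation theory in \cite{Kal} applies. For general $w$ it is not rotatable.

\item For Gaussian disorder at high temperature, cavity and local fields are treated in \cite[Section 1.7]{Tal} and \cite{Chen,Cha}, and marginals in \cite{WT2,MRS}. The mixture of two Gaussians in Theorem \ref{thm:ising} is the one Chatterjee \cite{Cha} found in the Sherrington--Kirkpatrick model. At low temperature, Gaussian cavity processes underlie the Aizenman--Sims--Starr scheme \cite{ASS} and the results of Panchenko \cite{PanSD} and Auffinger and Jagannath \cite{AJ1,AJ2}. There they are Gaussian because the couplings are. Independent non-Gaussian couplings are treated in \cite{YTC}.

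\item For orthogonally invariant quadratic Hamiltonians, Opper and Winther \cite{OW} derived TAP equations by assuming Gaussian cavity fields. Fan, Li and Sen \cite{FLS} proved those equations at high temperature by another route, and Barbier and S\'aenz \cite{BS} computed marginals of a spherical version. Recent work treats the dynamics and the replica-symmetric free energy \cite{FMWW}, and the free energy at all temperatures \cite{OAI}. These papers concern quadratic Hamiltonians, whereas Definition \ref{def:H} prescribes no functional form.
\end{itemize}

\paragraph{Comparison to existing proof techniques.} Lemma \ref{lem:tail} is the martingale proof of de Finetti's theorem \cite{Kal}, and is a limiting form of the pinning lemma \cite{Mon}. Coja-Oghlan and Perkins \cite{CP} used pinning to validate the cavity method state by state on sparse random graphs. Infinitesimal rotations are a standard tool in Stein's method and appear in \cite{WT}. The inverse $C$ is the formula of M\'ezard and Parisi \cite{MP} for hierarchical matrices. Ghirlanda--Guerra identities with spin-dependent test functions were used in \cite{PanHE}. The hypothesis in part 2 of Theorem \ref{thm:GG} is a form of synchronization \cite{PanMS}.

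\paragraph{Limitations.} Unlike \cite{WT}, we give no rates. We describe all limit points, but do not prove that there is only one, and we do not compute $\zeta$, $r$ or $s$ from $H$. Under \eqref{eq:GG} alone, we do not show that the covariance is a nonrandom function of the overlap.

\subsection{Notation}

Subscripts index sites and superscripts index replicas. Brackets $\av{\cdot}$ denote the average over replicas from the random measure under discussion, and $\E$ averages over all remaining randomness. Covariances under $\Gamma$ are written $\Cov_\Gamma$. A random measure is \emph{exchangeable} if its law is invariant under finite permutations of the sites. A matrix $U\in O(k)$ acts on the first $k$ coordinates. We use two classical theorems.
\begin{itemize}
\item \emph{Kac--Bernstein} \cite[Section 5.1]{Bryc}. If $X,Y$ are independent and $X+Y,X-Y$ are independent, then $X$ and $Y$ are Gaussian with the same variance, possibly zero.
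\item \emph{Schoenberg--Freedman} \cite[Chapter 1]{Kal}. If $(a_1,\dots,a_n)$ has an $O(n)$-invariant law for every $n$, then $(a_i)\overset d=(\sqrt rz_i)$ with $r\ge0$ independent of $(z_i)$.
\end{itemize}

\section{Proof of Theorem \ref{thm:proj}}\label{sec:proj}

\subsection{Pure states of exchangeable measures}

\begin{lemma}\label{lem:tail}
Let $\Gamma$ be exchangeable. For every $i$ and every infinite set $S\not\ni i$ of sites, $\cL(y_i\mid\Gamma,y_S)=\cL(y_i\mid\cT)$. In particular the coordinates are independent given $\cT$.
\end{lemma}

\begin{proof}
Let $f$ be bounded. For finite $S\not\ni i$, the $L_2$ norm of $\E[f(y_i)\mid\Gamma,y_S]$ depends only on $|S|$. By martingale convergence it has the same value for all infinite $S\not\ni i$. Nested orthogonal projections of a vector coincide if their norms do. Hence for infinite $S$ this conditional expectation equals $\E[f(y_i)\mid\Gamma,(y_j)_{j\ne i}]$. Take $S=\{n,n+1,\dots\}$ and let $n\to\infty$.
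\end{proof}

\begin{lemma}\label{lem:bessel}
Let $\Gamma$ be exchangeable and $\E\av{f(y_1)^2}<\infty$. If $\Cov_\Gamma(f(y_1),f(y_2))=0$ almost surely, then $\E[f(y_i)\mid\cT]=\av{f(y_i)}$ for all $i$.
\end{lemma}

\begin{proof}
The variables $F_j=f(y_j)-\av{f(y_j)}$ are orthogonal in $L_2(\Gamma)$. Let $\mathcal P$ be a fixed finite partition depending on $y_1,\dots,y_n$. Bessel's inequality, applied to the normalized indicator of each cell, gives
\[
\sum_{j>n}\frac{\av{\E[F_j\mid\Gamma,\mathcal P]^2}}{\av{F_j^2}}\le|\mathcal P|,
\]
with $0/0=0$. The terms have the same law, so they all vanish. Refining $\mathcal P$ gives $\E[F_j\mid\Gamma,y_1,\dots,y_n]=0$ for $j>n$. By exchangeability, $\E[F_i\mid\Gamma,y_S]=0$ for every finite $S\not\ni i$. Now let $S$ increase and use Lemma \ref{lem:tail}.
\end{proof}

\subsection{Rotating the cavity sites}

Let $w$ be continuous with $\inf w>0$. Call $\Gamma$ \emph{$w$-rotatable} if, for every $d$, the marginal of $\Gamma^{(d)}$ on the first $d$ sites has an $O(d)$-invariant law. Since $1/w$ is bounded, continuous and positive, the map $\Gamma\mapsto\Gamma^{(d)}$ is weakly continuous. So this property passes to limit points.

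Reweighting by $\prod_{k<i\le d}w(y_i)$ commutes with $O(k)$, and for $k=0$ it commutes with permutations. Hence a $w$-rotatable $\Gamma$ is exchangeable, and the law of the whole measure $\Gamma^{(k)}$ is $O(k)$-invariant.

\begin{proposition}\label{prop:rot}
If $\Gamma$ is $w$-rotatable, then \eqref{eq:state} holds. If the $a_i$ are functions of $\Gamma$, then $(a_i)\overset d=(\sqrt rz_i)$ with $r$ independent of $(z_i)$. If $s$ is also a function of $\Gamma$, then \eqref{eq:RS} holds.
\end{proposition}

\begin{proof}
Let $\nu_i=\cL(y_i\mid\cT)$, and let $\tilde\nu_i$ be the probability measure proportional to $\nu_i/w$. By Lemma \ref{lem:tail}, the conditional law of $(y_1,y_2)$ given $(y_j)_{j\ge3}$ is $\nu_1\otimes\nu_2$ under $\Gamma$. Under $\Gamma^{(2)}$ it is therefore $\tilde\nu_1\otimes\tilde\nu_2$.

Let $\mathcal C$ be the set of probability measures under which $y_1,y_2$ are independent given $(y_j)_{j\ge3}$. This set is Borel, as one sees by computing conditional covariances of countably many test functions along finite partitions. We have $\Gamma^{(2)}\in\mathcal C$ almost surely. The same is then true of its image under the rotation $U\in O(2)$ by $\pi/4$. Since $U$ fixes the sites $j\ge3$, the image of $\tilde\nu_1\otimes\tilde\nu_2$ under $U$ is a product measure for $\Gamma^{(2)}$-almost every $y$. The measures $\Gamma$ and $\Gamma^{(2)}$ are equivalent, so the Kac--Bernstein theorem gives $\tilde\nu_i=\cN(a_i,s)$ for $i=1,2$, almost surely. By exchangeability this holds for every pair of sites. This proves \eqref{eq:state}.

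Suppose the $a_i$ are functions of $\Gamma$. The marginal of $\Gamma^{(d)}$ on the first $d$ sites is then a mixture, over $s$ only, of the laws $\cN((a_1,\dots,a_d),sI_d)$. Its unique center of symmetry is $(a_1,\dots,a_d)$, which therefore has an $O(d)$-invariant law. The Schoenberg--Freedman theorem applies. If $s$ is a function of $\Gamma$, it is the variance of this marginal and is unchanged by rotations. The theorem then applies conditionally on $s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:proj}}

Replacing $\Theta$ by $\Theta(U^\top\oplus I)$, with $U\in O(d)$, preserves Haar measure and rotates $\Gamma_N^{(d)}$ by $U$. So $\Gamma$ is $w$-rotatable, and Proposition \ref{prop:rot} gives part 1. If $\Gamma$ is a product measure, then by Lemma \ref{lem:tail} $\nu_{a_i,s}$ is its $i$th marginal. Thus $a_i$ and $s$ are functions of $\Gamma$, which gives part 2.

For part 3, uniform integrability implies that averages of polynomials of degree four in the replicas converge along the subsequence. Expanding the variances and using exchangeability,
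\begin{equation}\label{eq:varlimits}
\begin{aligned}
\E\Var(\norm y^2/N)&\to\E\Cov_\Gamma(y_1^2,y_2^2),\\
\E\Var(y^1\cdot y^2/N)&\to\E\big[\av{y_1y_2}^2-\av{y_1}^2\av{y_2}^2\big].
\end{aligned}
\end{equation}
If $\Sigma$ is the covariance matrix of $\Gamma_N$, then $\Var(y^1\cdot y^2)=\norm\Sigma_{\rm HS}^2+2\av y^\top\Sigma\av y\ge\norm\Sigma^2_{\rm HS}$. So \eqref{eq:TSOC} gives $\E\Sigma_{12}^2\to0$, and $\Cov_\Gamma(y_1,y_2)=0$. By Lemma \ref{lem:bessel}, the mean of $\nu_{a_i,s}$ is a function of $\Gamma$.

We next compare two tilted Gaussians $\nu=\nu_{a,s}$ and $\nu'=\nu_{a',s'}$ with equal means and finite variances. If $s,s'>0$, then
\[
\int\log\frac{d\nu}{d\nu'}\,d(\nu-\nu')=\frac12\Big(\frac1{s'}-\frac1s\Big)\big(\Var\nu-\Var\nu'\big).
\]
The left side is positive unless $\nu=\nu'$. Hence $s=s'$ implies $\nu=\nu'$, and $s>s'$ implies $\Var\nu>\Var\nu'$. Both implications are also clear when $s'=0$.

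Take two replicas, with parameters $s^1$ and $s^2$. Let $\Delta_i$ be the conditional mean of $(y_i^1)^2-(y_i^2)^2$ given their pure states. Since the sites are conditionally independent,
\[
\E\,\Delta_1\Delta_2=2\,\E\Cov_\Gamma(y_1^2,y_2^2)=0 .
\]
By the comparison above, $\Delta_1$ and $\Delta_2$ both have the sign of $s^1-s^2$. So $s^1=s^2$ almost surely, and the two pure states coincide. They are independent given $\Gamma$, so the pure state is a function of $\Gamma$ and equals $\Gamma$. \qed

\section{Proof of Theorem \ref{thm:ising}}\label{sec:ising}

We set $H=0$ on the event where the bounds in part 2 of Definition \ref{def:H} fail. This event is rotation invariant and its probability tends to zero, so the hypotheses and the limit points are unchanged. Now $|b_i-\partial_iH|\le L$, and therefore
\begin{equation}\label{eq:bbound}
\norm{b(x)}^2\le4L^2N\qquad\text{for all }x\in\{\pm1\}^N .
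\end{equation}
In particular $\E\av{b_1^2}\le4L^2$. The next lemma, proved in Appendix \ref{sec:app}, contains all that we use about $H$.

\begin{lemma}\label{lem:cavity}
Limit points exist. Fix one, $\Gamma$, and a subsequence converging to it.
\begin{enumerate}
\item The joint law of local fields and spins converges. In the limit, the spins are independent given $(\Gamma,y)$, with means $\tau(y_i)$. Also $\lim_d d^{-1}\sum_{j\le d}y_j^2\le4L^2$ almost surely.
\item For each $d$ there are events $\Omega_N$ of probability tending to one, and random probability measures $\kappa_N$ on the ball of radius $L\sqrt N$ in $\RR^d$, whose law given $\Omega_N$ is $O(d)$-invariant. For $0\le k\le d$, the probability measures
\[
\Lambda_N^{k}(dy)\propto\prod_{k<i\le d}w(y_i)\,\kappa_N(dy)
\]
converge in distribution to the marginal of $\Gamma^{(k)}$ on the first $d$ sites. Moreover $\sup_N\E\big[\mathbf 1_{\Omega_N}\int\norm y^2\,d\Lambda_N^k\big]<\infty$.
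\end{enumerate}
\end{lemma}

Taking $k=d$ shows that $\Gamma$ is $w$-rotatable, so \eqref{eq:state} holds by Proposition \ref{prop:rot}. Given $\cT$, the law of $(x_i,y_i)$ is proportional to
\[
e^{(h+y)x}\,\cN(a_i,s)(dy)=e^{(h+a_i)x+s/2}\,\cN(a_i+sx,s)(dy),\qquad x=\pm1 .
\]
This proves part 1, since $\E[y_i\mid\cT]=a_i+sm_i$.

If the overlap concentrates, then $\E\Cov(x_1,x_2)^2\to0$ as in Section \ref{sec:proj}. Thus $\Cov_\Gamma(\tau(y_1),\tau(y_2))=0$. By Lemma \ref{lem:bessel}, $m_i=\E[\tau(y_i)\mid\cT]$ is a function of $\Gamma$. So is $a_i$, and Proposition \ref{prop:rot} gives its law. Finally,
\[
\E\av{(x^1\cdot x^2/N-q)^2}\to\E(m_1^2-q)(m_2^2-q)=\E\big(\E_z\tanh^2(h+\sqrt rz)-q\big)^2,
\]
which proves the last assertion. \qed

\section{Proof of Theorem \ref{thm:GG}}\label{sec:GG}

The proof has three steps.
\begin{enumerate}
\item We develop a calculus of replica sums, and show that \eqref{eq:GG} passes to $\Gamma^{(k)}$.
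\item We derive an integration by parts formula from rotational invariance.
\item We show that the coefficient in this formula can be replaced by one that does not depend on the test function.
\end{enumerate}

By part 1 of Lemma \ref{lem:cavity}, $|B_{\ell m}|\le2L$, and at least half of the sites have $|y_j|\le3L$. Hence
\[
R_{12}\le q_*:=1-\tfrac12\cosh^{-2}(|h|+3L)<1 .
\]
An exchangeable positive semidefinite array satisfying \eqref{eq:GG} is nonnegative by Talagrand's positivity principle, and ultrametric by Panchenko's theorem. Its law is determined by $\zeta$. For these facts see \cite[Chapters 1 and 2]{Pan}. Thus, almost surely,
\[
R_{\ell m}\in[0,q_*]\quad(\ell\ne m),\qquad R_{p\ell}\ge\min(R_{pm},R_{m\ell})\quad\text{for all }p,\ell,m .
\]
These almost sure properties also hold under the equivalent measure $\Gamma^{(k)}$.

\subsection{Replica sums}

Inside an average involving the replicas $1,\dots,n$, write
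\[
\rs m X_m=\sum_{m\le n}X_m-nX_{n+1}.
\]
Here $X_m$, for $m>n$, is a fixed function of $y^1,\dots,y^n$ and $y^m$. The average does not change if $n$ is increased. With this notation \eqref{eq:GG} reads
\begin{equation}\label{eq:GG2}
\E\bav{f\rs m\psi(R_{pm})}=\E\bav{f\,\Big(\psi(1)-\int\psi\,d\zeta\Big)},\qquad p\le n,
\end{equation}
for integrable $f=f(y^1,\dots,y^n)$. The bounded function $\psi$ may also depend measurably on $y^1,\dots,y^n$.

For bounded Borel functions $\alpha,\varphi$ on $[0,q_*]\cup\{1\}$, define
\begin{equation}\label{eq:conv}
(\alpha*\varphi)(t)=\alpha(1)\varphi(t)-\int\alpha(u)\varphi(u\wedge t)\,\zeta(du)+\alpha(t)\Big(\varphi(1)-\int\varphi(u\vee t)\,\zeta(du)\Big).
\end{equation}
For $t\le q_*$ let $\lambda(t)=1-\int(u\vee t)\,\zeta(du)\ge1-q_*$, and set
\begin{equation}\label{eq:C}
C(t)=-\int_0^t\frac{du}{\lambda(u)^2},\qquad C(1)=C(q_*)+\frac1{1-q_*}.
\end{equation}

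\begin{lemma}\label{lem:conv}
Under \eqref{eq:GG2}, for $p,\ell\le n$ and integrable $f=f(y^1,\dots,y^n)$,
\[
\E\bav{f\rs m\alpha(R_{pm})\varphi(R_{m\ell})}=\E\av{f\,(\alpha*\varphi)(R_{p\ell})}.
\]
Moreover $(C*\mathrm{id})(t)=\mathbf 1_{t=1}$, where $\mathrm{id}(t)=t$.
\end{lemma}

\begin{proof}
Put $t=R_{p\ell}$. The two smallest of $t,R_{pm},R_{m\ell}$ are equal. Checking the three cases gives
\[
\alpha(R_{pm})\varphi(R_{m\ell})=\alpha(R_{pm})\varphi(R_{pm}\wedge t)+\alpha(t)\big(\varphi(R_{m\ell}\vee t)-\varphi(t)\big).
\]
Apply \eqref{eq:GG2} to each term.

On $[0,q_*]$, the Lipschitz functions $C(1)-\int C(u\vee t)\,\zeta(du)$ and $1/\lambda(t)$ agree at $q_*$. Both have derivative $\zeta([0,t])/\lambda(t)^2$ almost everywhere, so they are equal. Differentiating \eqref{eq:conv}, we get
\[
(C*\mathrm{id})'(t)=C(1)-\int C(u\vee t)\,\zeta(du)+C'(t)\lambda(t)=0
\]
almost everywhere. Since $(C*\mathrm{id})(0)=0$, this function vanishes on $[0,q_*]$. Finally $(C*\mathrm{id})(1)-(C*\mathrm{id})(q_*)=(C(1)-C(q_*))(1-q_*)=1$.
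\end{proof}

We also need test functions that depend on the random measure. Write $[\,\cdot\,]$ for the average over one new replica, with $y^1,\dots,y^n$ held fixed. For $V\ge0$ let $[Y]_V=[YV]/[V]$, with the value $0$ if $[V]=0$. The next lemma is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:reweight}
Let the $X_m$ be uniformly bounded, with $X_m=X(y^1,\dots,y^n;y^m)$ for $m>n$. Let $X^\circ$ be a bounded function of $y^1,\dots,y^n$. Suppose that $\E\langle f\sum_m'X_m\rangle=\E\av{fX^\circ}$ for all bounded functions $f$ of finitely many replicas. Let $f$ now be a bounded function of $y^1,\dots,y^n$.
\begin{enumerate}
\item The same identity holds after $\av\cdot$ is reweighted by a Borel function $V(y)\in(0,1]$ and normalized.
\item Let $V$ be an indicator and $Y$ a bounded function of $(y^1,\dots,y^n;y)$. Then
\[
\E\bav{f\,[Y]_V\Big(\rs mX_m-X^\circ\Big)}=-\E\av{f\,\big([XY]_V-[X]_V[Y]_V\big)}.
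\]
\end{enumerate}
\end{lemma}

Part 1, with $V=\prod_{i\le k}w(y_i)^{-1}$, shows that $\Gamma^{(k)}$ satisfies \eqref{eq:GG} with the same $\zeta$. \emph{For the rest of this section, $\av\cdot$ refers to $\Gamma^{(k)}$.}

\subsection{Integration by parts}

Call $F$ \emph{admissible} if $F=F_0F_1$, where $F_0$ is a bounded $C^1$ function of $(y_i^\ell)_{i\le k,\ell\le n}$ with bounded gradient, and $F_1$ is a bounded Borel function of $\bar y^1,\dots,\bar y^n$. Write $\partial_i^\ell=\partial/\partial y_i^\ell$. By Lemma \ref{lem:cavity} and Fatou's lemma, $\E\av{y_j^2}<\infty$ for every $j$. This quantity is the same for all $j>k$.

\begin{lemma}\label{lem:ibp}
For admissible $F$, $i\le k$ and $p\le n$,
\begin{equation}\label{eq:ibp}
\E\av{y_i^pF}=\sum_{\ell\le n}\E\bav{\partial_i^\ell F\,\rs mC(R_{pm})B_{\ell m}}.
\end{equation}
\end{lemma}

\begin{proof}
First let $F_1$ be continuous and depend on finitely many sites. Choose a site $j>k$ that is not among them, and choose $d$ larger than all the sites involved. Fix $m\le n$, write $\tau_j^\ell=\tau(y_j^\ell)$, and put $f=F\tau_j^m$.

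Rotate $\kappa_N$ along the flow of $\mathsf L=y_j\partial_i-y_i\partial_j$. By Lemma \ref{lem:cavity}, this does not change the expectation on $\Omega_N$ of the $\Lambda_N^k$-average of $f$. We differentiate at angle zero, which is allowed because $\kappa_N$ is supported in a fixed ball. Since $\mathsf L\log w(y_j)=-y_i\tau(y_j)$,
\[
\E\,\mathbf 1_{\Omega_N}\bav{\sum_{\ell\le n}\mathsf L^\ell f-f\rs\ell y_i^\ell\tau_j^\ell}_{\Lambda_N^k}=0 .
\]
The integrand is continuous and grows at most linearly. By the second moment bound in Lemma \ref{lem:cavity}, we may pass to the limit. Using $\tau'=1-\tau^2$, we obtain
\[
\sum_{\ell\le n}\E\av{y_j^\ell\tau_j^m\,\partial_i^\ell F}=\E\bav{F\Big(y_i^m\big(1-(\tau_j^m)^2\big)+\rs\ell y_i^\ell\tau_j^\ell\tau_j^m\Big)}.
\]
The total coefficient of $y_i^m$ on the right is $1=R_{mm}$. Now take the Ces\`aro limit in $j$. The site averages converge almost surely and are bounded in $L_2$, so
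\begin{equation}\label{eq:ward}
\sum_{\ell\le n}\E\av{B_{\ell m}\,\partial_i^\ell F}=\E\bav{F\rs\ell R_{m\ell}\,y_i^\ell}.
\end{equation}
By the monotone class theorem, this holds for all admissible $F$.

The overlaps are Borel functions of the $\bar y^\ell$, so we may apply \eqref{eq:ward} to $FC(R_{pm})$. Do this for each $m\le n$ and add the results. Then subtract $n$ times the identity for $m=n+1$, written with $n+1$ replicas. The left sides combine into the right side of \eqref{eq:ibp}. After exchanging the labels $n+1$ and $n+2$ in the last term, the right sides combine into
\begin{multline*}
\sum_{\ell\le n}\E\bav{Fy_i^\ell\Big(\sum_{m\le n}C(R_{pm})R_{m\ell}-nC(R_{p,n+1})R_{n+1,\ell}\Big)}\\
-n\,\E\bav{Fy_i^{n+1}\Big(\sum_{m\le n+1}C(R_{pm})R_{m,n+1}-(n+1)C(R_{p,n+2})R_{n+2,n+1}\Big)}.
\end{multline*}
By Lemma \ref{lem:conv}, the factor multiplying $Fy_i^\ell$ may be replaced by $\mathbf 1_{\ell=p}$, for each $\ell\le n+1$. This leaves $\E\av{Fy_i^p}$.
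\end{proof}

\subsection{The mixed overlap}

\begin{lemma}\label{lem:sync}
Almost surely, $R_{12}=R_{13}$ implies $B_{12}=B_{13}$.
\end{lemma}

\begin{proof}
Let $\epsilon<1-q_*$, and let $I=[t,t+\epsilon)$ have $t\ge0$ and $\zeta(I)>0$. Suppose $n$ replicas have all mutual overlaps at least $t$, and form $c\ge1$ classes for the equivalence relation $R_{\ell m}\ge t+\epsilon$. By \eqref{eq:GG} and ultrametricity, given these replicas, a new one
\begin{itemize}
\item joins a specified class of size $n_0$ with probability $\big(n_0-\zeta([0,t+\epsilon))\big)/n$;
\item has overlap in $I$ with all of them with probability $\big(c\,\zeta([0,t+\epsilon))-\zeta([0,t))\big)/n>0$.
\end{itemize}
These probabilities depend on the replicas only through the class structure.

The event $\{R_{12},R_{13}\in I\}$ splits in two, according to whether $R_{23}\in I$ or $R_{23}\ge t+\epsilon$. Let $A$ be either part, and assume it has positive probability. Let $A_M$ be the event that $A$ occurs and each of the replicas $4,\dots,M$ has overlap in $I$ with every other replica up to $M$. Revealing the replicas in order shows that $A_M$ has positive probability, and that $(y^1,y^2,y^3)$ has the same law given $A_M$ as given $A$.

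Now reveal replica $3$ last. This shows that the law of $(y^1,y^2,y^4,\dots,y^M)$ given $A_M$ is their law given that all their mutual overlaps lie in $I$. In particular, it is exchangeable.

Let $S=\{2,4,\dots,M\}$, let $\bar B$ be the mean of $(B_{1m})_{m\in S}$, and put $v_m=B_{1m}-\bar B$. Then $\sum_{m\in S}v_m=0$. On $A_M$, the Cauchy--Schwarz inequality over the sites gives
\[
\norm v^4=\Big(\sum_{m\in S}v_mB_{1m}\Big)^2\le4L^2\sum_{m,m'\in S}v_mv_{m'}(R_{mm'}-t)\le4L^2(1+\epsilon M)\norm v^2 .
\]
By exchangeability, $\E[(B_{12}-B_{14})^2\mid A_M]\le16L^2(1+\epsilon M)/(M-2)$. The same bound holds with $3$ in place of $2$. Letting $M\to\infty$ gives $\E[(B_{12}-B_{13})^2\mid A]\le64L^2\epsilon$. Summing over both parts, and over a partition into intervals of length $\epsilon$, yields
\[
\E\av{(B_{12}-B_{13})^2\,\mathbf 1_{R_{12}=R_{13}}}\le64L^2\epsilon .
\]
Let $\epsilon\to0$.
\end{proof}

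\begin{lemma}\label{lem:K}
For all $p,\ell$ there is a bounded random variable $K_{p\ell}$, measurable with respect to $(G,\bar y^\ell,R_{p\ell})$, such that
\[
\E\bav{f\rs mC(R_{pm})B_{\ell m}}=\E\av{fK_{p\ell}}
\]
for every bounded function $f$ of finitely many replicas.
\end{lemma}

\begin{proof}
Partition $[0,q_*]$ by the dyadic intervals of length $\epsilon$, and add the cell $\{1\}$. Choose functions $C^\epsilon$, constant on cells, which converge uniformly to $C$ and satisfy $\norm{C^\epsilon}_\infty\le\norm C_\infty$. Let $\bullet$ denote a new replica. For a cell $I\subset[0,q_*]$ put $V_I=\mathbf 1_I(R_{\ell\bullet})$, and define
\[
\varphi^\epsilon(t)=[B_{\ell\bullet}]_{V_I}\quad(t\in I),\qquad\varphi^\epsilon(1)=B_{\ell\ell}.
\]
This random function is bounded by $2L$ and is determined by $(G,\bar y^\ell)$.

By \eqref{eq:GG}, $R_{1,n+1}$ differs from all of $R_{12},\dots,R_{1n}$ with probability at most $1/n$. Hence the law of $R_{\ell\bullet}$ given $(G,\bar y^\ell)$ is almost surely purely atomic. By Lemma \ref{lem:sync}, $B_{\ell\bullet}$ is constant on each atom. It follows that, for every $m$,
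\begin{equation}\label{eq:phi}
\varphi^\epsilon(R_{\ell m})\to B_{\ell m}\quad\text{almost surely and in }L_2\text{ as }\epsilon\to0 .
\end{equation}

For each cell $I\subset[0,q_*]$, apply part 2 of Lemma \ref{lem:reweight} with $V=V_I$, $Y=B_{\ell\bullet}$ and $X_m=C^\epsilon(R_{pm})\mathbf 1_I(R_{m\ell})$. Its hypothesis holds by Lemma \ref{lem:conv}, with $X^\circ=(C^\epsilon*\mathbf 1_I)(R_{p\ell})$. For the cell $\{1\}$, apply Lemma \ref{lem:conv} directly to $fB_{\ell\ell}$. Summing over the cells gives
\[
\E\bav{f\rs mC^\epsilon(R_{pm})\varphi^\epsilon(R_{\ell m})}=\E\av{f\,(C^\epsilon*\varphi^\epsilon)(R_{p\ell})}-\E\bav{f\sum_I e_I},
\]
where $e_I$ is the covariance of $B_{\ell\bullet}$ and $C^\epsilon(R_{p\bullet})$ under $[\,\cdot\,]_{V_I}$.

If $I$ lies below $R_{p\ell}$, then $R_{p\bullet}=R_{\ell\bullet}$ on $\{V_I=1\}$. If $I$ lies above $R_{p\ell}$, then $R_{p\bullet}=R_{p\ell}$ there. In both cases $C^\epsilon(R_{p\bullet})$ is constant and $e_I=0$. So only the cell containing $R_{p\ell}$ contributes, and only when $p\ne\ell$. In that case replica $p$ has the law of a new replica given $(G,\bar y^\ell)$. By the Cauchy--Schwarz inequality and \eqref{eq:phi},
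\[
\E\bav{\sum_I|e_I|}\le\norm C_\infty\,\norm{B_{\ell p}-\varphi^\epsilon(R_{\ell p})}_{L_2}\to0 .
\]

The variables $K^\epsilon=(C^\epsilon*\varphi^\epsilon)(R_{p\ell})$ are bounded by $8L\norm C_\infty$ and have the required measurability. They do not depend on $f$. By \eqref{eq:phi} and the last two displays, $\E\av{fK^\epsilon}$ converges to the left side of the claimed identity. Any weak $L_2$ limit point of $K^\epsilon$ therefore serves as $K_{p\ell}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:GG}}

Let $F_0$ involve $n$ replicas, and let $F_1$ involve any finite number of them. Lemmas \ref{lem:ibp} and \ref{lem:K} give
\[
\E\av{F_1\,y_i^pF_0}=\E\bav{F_1\sum_{\ell\le n}K_{p\ell}\,\partial_i^\ell F_0}.
\]
Let $\mathcal R$ be the $\sigma$-field generated by $(\bar y^\ell)_{\ell\ge1}$. Up to null sets, $G$ and all the $K_{p\ell}$ are $\mathcal R$-measurable. Hence
\[
\E[y_i^pF_0\mid\mathcal R]=\sum_{\ell\le n}K_{p\ell}\,\E[\partial_i^\ell F_0\mid\mathcal R].
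\]
Let $\chi(\xi)$ be the conditional characteristic function of $(y_i^\ell)_{i\le k,\ell\le n}$. It is $C^2$, because second moments are finite. Taking complex exponentials for $F_0$, first at rational $\xi$ and then by continuity, we find
\[
\frac{\partial\chi}{\partial\xi_i^p}=-\sum_{\ell\le n}K_{p\ell}\,\xi_i^\ell\,\chi .
\]
Differentiating at zero shows that $K$ is the conditional covariance. Integrating along rays gives $\chi(\xi)=\exp(-\frac12\sum_{i\le k}\xi_i^\top K\xi_i)$. By symmetry among the replicas, a single function $r$ serves for all pairs $(p,\ell)$; the diagonal is distinguished by $R_{p\ell}=1$. This proves part 1.

If $B_{\ell m}=\varphi(R_{\ell m})$, then Lemma \ref{lem:conv} gives $K_{p\ell}=(C*\varphi)(R_{p\ell})$, whatever the value of $k$. The law of the overlap array under $\Gamma^{(k)}$ is determined by $\zeta$. So $\zeta$ and $r$ determine the law of $(y_i^\ell)_{i\le k,\ell\ge1}$, and hence that of the marginal of $\Gamma^{(k)}$ on the first $k$ sites. Reweighting by $\prod_{i\le k}w(y_i)$ gives the corresponding marginal of $\Gamma$. \qed

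\section{Examples}\label{sec:examples}

\begin{example}[A randomly rotated convex body]
Let $\mu_N$ be uniform on any convex body contained in a ball of radius $O(\sqrt N)$ about the origin. Take the one-site weight $e^{u}$, where $-c_2\le u''\le-c_1<0$. The Gibbs measure is unchanged if we use $w(t)=e^{u(t)+c_2t^2}$ and multiply $\mu_N$ by $e^{-c_2\norm x^2}$. Then $\inf w>0$, and $y_1$ is tight.

The measure $\Gamma_N$ is strongly log-concave, so it satisfies a Poincar\'e inequality with constant $1/c_1$. For $1$-Lipschitz $f$, the covariance matrix of $(f(y_i))_{i\le N}$ therefore has operator norm at most $1/c_1$. This gives $\E\Cov(f(y_1),f(y_2))^2=O(1/N)$. By Lemma \ref{lem:bessel}, applied to countably many bounded $f$, every limit point is a product measure. So it has the form \eqref{eq:RS}. Approximate independence of marginals is known for general log-concave measures \cite{AL}. Theorem \ref{thm:proj} adds that the limit depends on the bodies only through the law of $(r,s)$.
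\end{example}

\begin{example}[A randomly rotated function]
Let $F_N$ be any nonrandom functions on the unit ball of $\RR^N$ whose first three derivatives are continuous and bounded in operator norm, uniformly in $N$. Put
\[
H(x)=NF_N\big(\Theta x/\sqrt N\big).
\]
Its $j$th derivative is $O(N^{1-j/2})$, so Definition \ref{def:H} holds. Theorem \ref{thm:ising} thus applies, although the only disorder is one Haar matrix.

Corollary \ref{cor:pert} applies too. By Gaussian concentration, $\log Z^t$ is within $O(N^{1/3})$ in $L_1$ of its average over the perturbation. This average is an $O(N)$-Lipschitz function of $\Theta$ in the Hilbert--Schmidt norm. It therefore fluctuates by $O(\sqrt N)$ on each component of the orthogonal group \cite[Theorem 5.17]{MecB}. Changing the sign of one column swaps the components and changes the average by at most $2|h|$.
\end{example}

\begin{example}[Standard models]
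Definition \ref{def:H} holds for finite mixtures $\sqrt N\sum_p\beta_pg_p$, by \eqref{eq:gbound} below. It holds for $\frac12x^\top Jx$ when $J$ is orthogonally invariant and its norm is bounded with probability tending to one. It also holds for perceptrons $\sum_{a\le M}u((Ax)_a)$, where $M=O(N)$ and $u$ has three bounded continuous derivatives. Here we require that $A$ be right-orthogonally invariant, with norm bounded in the same sense, and that $\max_a|A_{a1}|\to0$ in probability. Indeed,
\[
|\partial_i\partial_j\partial_lH|\le\norm{u'''}_\infty\norm A_{\rm op}^2\max_a|A_{ai}| .
\]
The rows of $A$ need not be independent. Finite sums of independent isotropic mean-field Hamiltonians are again of this type.
\end{example}

\section{Proof of the converse}\label{sec:converse}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Both limits in \eqref{eq:varlimits} vanish when $\Gamma$ is a product measure. Every subsequence has a further subsequence that converges, so \eqref{eq:TSOC} follows.

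Under the second hypothesis \eqref{eq:TSOC} holds, and so \eqref{eq:RS} does. Denote the right sides in \eqref{eq:moments} by $\rho(r,s)$ and $q(r,s)$. Expanding as in \eqref{eq:varlimits}, and using the independence of $z_1$ and $z_2$, we get
\[
\E\av{(\norm y^2/N-\rho)^2}\to\E(\rho(r,s)-\rho)^2,\qquad\E\av{(y^1\cdot y^2/N-q)^2}\to\E(q(r,s)-q)^2 .
\]
Both limits are zero by assumption.
\end{proof}

\appendix
\section{Supplementary proofs}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:cavity}]
Tightness follows from \eqref{eq:bbound}. By exchangeability, the averages of $b_j^2\wedge M$ over the first $d$ sites and over all sites differ by at most $M/\sqrt d$ in $L_2$. The latter average is at most $4L^2$. Letting $N$, $d$ and $M$ tend to infinity in this order gives the bound in part 1.

Fix $d$ and write $x=(t,x')$ with $t\in\{\pm1\}^d$. Let $\beta(x')$ and $A(x')$ be the gradient and Hessian of $H(\cdot,x')$ at $0$. Put
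\[
c(x')=H(0,x')+\tfrac12\Tr A(x')+h\sum_{i>d}x_i .
\]
Since $t_i^2=1$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
H(x)+h\sum_{i\le N}x_i=c(x')+\sum_{i\le d}(h+\beta_i(x'))t_i+e(x),\qquad|e(x)|\le\delta(x'):=\sum_{i<j}|A_{ij}(x')|+d^2\varepsilon_{N,d}.
\end{equation}
It follows that $|b_i-\beta_i|\le\delta$ for $i\le d$. On $\Omega_N=\{\varepsilon_{N,d}\le1\}$ we have $\delta\le d^2(L+1)$. Exchangeability and the Hessian bound give $\E\av{(\partial_1\partial_2H)^2}\le L^2/(N-1)$. Also $|A_{ij}(x')-\partial_i\partial_jH(x)|\le d\,\varepsilon_{N,d}$. Hence $\delta\to0$ in probability under $\E\av\cdot$.

Let $\av\cdot^\sim$ be the Gibbs measure obtained by deleting $e$ from \eqref{eq:taylor}. On $\Omega_N$ its density with respect to $\av\cdot$ is bounded above and below by positive constants. The total variation distance between the two tends to zero in probability.

Let $\kappa_N$ be the law of $\beta(x')$ when $x'$ has weights $e^{c(x')}$. Replacing $H$ by $H\circ(U\oplus I)$, with $U\in O(d)$, fixes $c$ and $\Omega_N$ and replaces $\beta$ by $U^\top\beta$. This gives the invariance. Under $\av\cdot^\sim$, the pair $(\beta,t)$ has law proportional to $\kappa_N(dy)\prod_{i\le d}e^{(h+y_i)t_i}$. This proves the assertion about the spins, and the convergence of $\Lambda_N^0$. The convergence of $\Lambda_N^k$ follows by continuity of reweighting.

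It remains to bound second moments. Put $W=\prod_{i\le k}w(b_i)$. Since $\log w$ is $1$-Lipschitz and $\delta$ is bounded on $\Omega_N$, it suffices to bound $\E[\av{b_j^2/W}/\av{1/W}]$ for $j\le d$. For $j>k$, exchangeability of the sites beyond $k$ and \eqref{eq:bbound} give the bound $4L^2N/(N-k)$. For $j\le k$, let $S=\sum_{i\le k}|h+b_i|$, so that $2^{-k}e^S\le W\le e^S$. An increasing and a decreasing function of $S$ are negatively correlated. Thus
\[
\frac{\av{S^2/W}}{\av{1/W}}\le2^k\frac{\av{S^2e^{-S}}}{\av{e^{-S}}}\le2^k\av{S^2},
\]
and the right side has bounded expectation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reweight}]
Let $V_1,V_2$ be bounded functions of $(y^1,\dots,y^n;y)$. For $\Phi=P([V_1],[V_2])$, define $D\Phi$ by the chain rule from $D[V_a]=[V_aX]-[V_a][X]$. We claim that
\begin{equation}\label{eq:D}
\E\bav{f\,\Phi\Big(\sum_{m\le n}X_m-n[X]-X^\circ\Big)+f\,D\Phi}=0 .
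\end{equation}
If $P$ is a monomial, represent each factor $[V_a]$ by an additional replica and apply the hypothesis. Each additional replica $m$ adds $X_m-[X]$ to the replica sum, and these terms produce $D\Phi$. By linearity and polynomial approximation, \eqref{eq:D} holds for every $C^1$ function $P$.

Let $\eta$ be smooth and compactly supported with $\eta(0)=1$. Put $\eta_M=\eta(M^{-1}\log[V])$, with the value $0$ when $[V]=0$. Since $D\log[V]=[X]_V-[X]$ is bounded, $|D\eta_M|=O(1/M)$ uniformly. Also $\eta_M\to\mathbf 1_{[V]>0}$ as $M\to\infty$.

For part 1, apply \eqref{eq:D} to $f\prod_{\ell\le n}V(y^\ell)$ and $\Phi=\eta_M[V]^{-n}$. We have $D[V]^{-n}=-n[V]^{-n}([X]_V-[X])$, which changes $-n[X]$ into $-n[X]_V$. The factor $\prod_{\ell\le n}V(y^\ell)/[V]^n$ has mean one under $\av\cdot$, so dominated convergence applies as $M\to\infty$.

For part 2, take $\Phi=\eta_M[YV]/[V]$. Use $D[Y]_V=[XY]_V-[X]_V[Y]_V$, and let $M\to\infty$.
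\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pert}]
By the Sudakov--Fernique inequality, the injective norm of a standard Gaussian $p$-tensor on $\RR^N$ has mean at most $p\sqrt N$. Hence
\begin{equation}\label{eq:gbound}
\E\sup_{\norm x\le\sqrt N}\norm{\nabla^jg_p(x)}_{\rm op}\le p^{j+1}N^{(1-j)/2}.
\end{equation}
So $H^t$ is an isotropic mean-field Hamiltonian for any choice $t=t^N$. Its vector of local fields differs from that of $H$ by $O(N^{1/3})=o(\sqrt N)$ in norm, in probability and uniformly in $x$. By exchangeability, either vector gives the same limit points under the perturbed Gibbs measure.

Let $v_N=\sup_t\E|\log Z^t-\E\log Z^t|$. Since $v_N=o(N^{2/3})$, the estimate in \cite[Section 3.2]{Pan} applies. For each fixed $p$, and uniformly in the other parameters, it states that
\[
\int_1^2\E\av{|g_p-\E\av{g_p}|}\,dt_p=O(1+\sqrt{v_N})=O(N^{1/4}).
\]
Let $f$ be a function of the unperturbed local fields of $n$ replicas, with $|f|\le1$. Write $R^N_{\ell m}=x^\ell\cdot x^m/N$. Gaussian integration by parts gives
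\[
\E\av{fg_p(x^1)}-\E\av f\,\E\av{g_p}=N^{1/3}2^{-p}t_p\Big(\E\bav{f\rs m(R^N_{1m})^p}-\E\av f\big(1-\E\av{(R^N_{12})^p}\big)\Big).
\]
The left side is at most $\E\av{|g_p-\E\av{g_p}|}$ in absolute value. So the expression in parentheses tends to zero in $L_1$ when the $t_p$ are independent and uniform on $[1,2]$.

Choose $t^N$ so that it tends to zero for all $n$, all $p$, and all $f$ in a countable measure-determining family of bounded Lipschitz functions of finitely many sites. By exchangeability, $R^N_{\ell m}$ is within $O(d^{-1/2})$ in $L_2$ of the overlap on the first $d$ sites. By part 1 of Lemma \ref{lem:cavity}, it therefore converges to $R_{\ell m}$ jointly with the local fields. Every limit point thus satisfies \eqref{eq:GG2} for these $f$ and all monomials $\psi$. This implies \eqref{eq:GG}, and Theorem \ref{thm:GG} applies.
\end{proof}

\end{document}
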